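# When Majorization Meets Convex Separation: A Short Proof of a Condition for Networked Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stabilizable continuous-time linear plant under static state feedback. The control signal passes through a constant encoder, parallel subchannels of fixed positive capacities, and a constant decoder. There are at least as many subchannels as inputs. Chen, Wang, and Qiu showed that, for both AWGN and fading subchannels, stabilization is possible exactly when the capacities and the topological entropies of the cyclic subsystems obey a strict weak majorization relation. We give a short, self-contained proof. Necessity follows from completing a square and taking a trace. For sufficiency, we fix a generic decoder up to column scaling, which leaves a linear matrix inequality, and apply the separating hyperplane theorem once. The fading case reduces to the AWGN case. The proof needs no $\mathcal H_2$ optimal control, Schur–Horn theorem, or small gain theorem, and it covers stable and imaginary-axis poles directly.

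**Keywords:** Networked stabilization, coding/control co-design, majorization, topological entropy, linear matrix inequality.

## I. Introduction

A majorization relation can be read in two ways. It compares the diagonal of a symmetric matrix with the spectrum, and it is also a list of inequalities indexed by subsets. The majorization condition for networked stabilizability was shown to be sufficient through the first reading. How much of the proof remains if one uses only the second? We find that a count of Jordan blocks and two trace computations are enough.

The condition belongs to a line of work on the communication cost of feedback. For a single-input plant, the least capacity that permits stabilization is the topological entropy of the plant, under a signal-to-noise ratio constraint [4] as well as under fading [5]. With several inputs, the same threshold applies to the total capacity if the designer may divide it among the channels [6]. Chen, Wang, and Qiu [1] fixed the individual capacities, allowed an encoder and a decoder instead, and found the exact condition studied here. The result is also reported in [2], [3]; our comparisons refer to the text of [1]. A related discrete-time estimation problem was recently solved in [7], again using $\mathcal H_2$ theory and the Schur–Horn theorem.

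The sufficiency proof in [1] has five stages. It puts the plant in Wonham's block triangular form, solves an $\mathcal H_2$ problem for each block, suppresses the coupling by an asymptotic scaling, passes from weak to ordinary majorization, and mixes the inputs by a Schur–Horn isometry. Necessity uses the $\mathcal H_2$ optimum again. The fading theorem has a second proof, which adds a mean-square small gain theorem and a diagonal scaling formula. Both proofs are written out for plants with all poles in the open right half plane, and refer to other papers for the general case.

The proof below uses none of these tools. It rests on the Jordan form, the eigenvector test for stabilizability, Lyapunov's theorem, and the separation of convex sets. It treats all pole locations at once. It also shows that almost every decoder works after its columns are rescaled.

Several of the ideas have earlier sources. Discarding some subchannels and measuring the entropy left to the others is the plan of the necessity proof in [1]; we apply it to the encoder rather than the decoder. Lemma 1, which we prove directly, is in substance classical structure theory [8], [9]. The form of our feedback gain is standard [10], and theorems of alternatives for Lyapunov inequalities are developed in [11]. Rescaling vectors in general position, with a subspace as the only possible obstruction, is familiar from the work of Barthe [12] and Forster [13].

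Section II states the problem and Section III proves two elementary lemmas. Sections IV and V treat AWGN and fading subchannels. Section VI gives an example, and Section VII concludes. A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the size of a set, and inequalities between symmetric matrices refer to definiteness.

## II. Problem Formulation

We use the model of [1]. The plant $[A|B]$ is
$$\dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}.$$
It is assumed stabilizable. By the eigenvector (PBH) test, this means that $B'$ annihilates no eigenvector of $A'$ whose eigenvalue has nonnegative real part.

There are $l\ge m$ independent subchannels. A *design* consists of a gain $F\in\mathbb R^{m\times n}$, an encoder $T\in\mathbb R^{l\times m}$, and a decoder $R\in\mathbb R^{m\times l}$. The subchannels receive $q=TFx$ and deliver $p$, and the plant input is $u=Rp$.

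*AWGN subchannels.* Here $p=q+d$, where $d$ is white Gaussian noise with spectral density $N=\operatorname{diag}\{N_1,\dots,N_l\}>0$. Subchannel $i$ has power limit $P_i>0$ and capacity $\mathfrak C_i=P_i/(2N_i)$. The plant is *stabilizable over these subchannels* if some design with $RT=I$ makes $A+BF$ Hurwitz and gives $\mathbf E[q_i^2]<P_i$ for all $i$ in steady state.

*Fading subchannels.* Here $p_i=\kappa_i(t)q_i$, where $\kappa_i$ is white with mean $\mu_i\ne0$ and variance $\sigma_i^2>0$. The capacity is $\mathfrak C_i=\mu_i^2/(2\sigma_i^2)$. Put $M=\operatorname{diag}\{\mu_i\}$ and $\Sigma^2=\operatorname{diag}\{\sigma_i^2\}$. Designs must satisfy $RMT=I$. The second moment $X(t)=\mathbf E[x(t)x(t)']$ then obeys $\dot X=\mathcal L(X)$, where
$$\mathcal L(X)=(A+BF)X+X(A+BF)'+BR\,[\Sigma^2\odot(TFXF'T')]\,R'B' \tag{1}$$
and $\odot$ is the entrywise product. The plant is *mean-square stabilizable over these subchannels* if some design gives $X(t)\to0$ from every initial state.

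The *topological entropy* $H(A)$ is the sum of the real parts of the eigenvalues of $A$ in the open right half plane, counted with multiplicity.

## III. Preliminary

### A. Cyclic blocks and majorization

The cyclic blocks $A_1,\dots,A_s$ of $A$ correspond to its invariant factors. In terms of the Jordan form, $A_i$ collects the $i$th largest Jordan block of each eigenvalue. Put $h_i=H(A_i)$, and $h_i=0$ for $i>s$. Then $h_1\ge h_2\ge\cdots$ and $\sum_i h_i=H(A)$. By the eigenvector test, an unstable eigenvalue has at most $m$ Jordan blocks, so $h_i=0$ for $i>m$.

The condition of [1] is
$$(\mathfrak C_1,\dots,\mathfrak C_l)\prec^w(h_1,\dots,h_l). \tag{2}$$
It means that for $t=1,\dots,l$, the $t$ smallest entries on the left have a strictly larger sum than the $t$ smallest entries on the right. Equivalently,
$$\sum_{i\notin J}\mathfrak C_i>\sum_{i>|J|}h_i\qquad\text{for every }J\subsetneq\{1,\dots,l\}. \tag{3}$$
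We need nothing about majorization beyond this definition.

### B. Entropy of invariant subspaces

**Lemma 1.**

(a) *If $V$ is the smallest $A'$-invariant subspace of $\mathbb R^n$ containing $j$ given vectors, then $H(A'|_V)\le\sum_{i\le j}h_i$.*

(b) *Almost every $R_0\in\mathbb R^{m\times l}$ has rank $m$ and the following property: if an $A'$-invariant subspace $V$ is orthogonal to $j$ of the columns of $BR_0$, then $H(A'|_V)\le\sum_{i>j}h_i$.*

*Proof.* Let $\lambda$ range over the distinct eigenvalues with positive real part, and let $r$ range over $1,\dots,n$. Complexify all subspaces. For an $A'$-invariant subspace $V$, set
$$W_{\lambda r}(V)=\ker(A'-\lambda I)\cap(A'-\lambda I)^{r-1}V.$$
Its dimension is the number of Jordan blocks of $A'|_V$ with eigenvalue $\lambda$ and size at least $r$. Hence
$$H(A'|_V)=\sum_{\lambda,r}(\operatorname{Re}\lambda)\dim W_{\lambda r}(V). \tag{4}$$
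Let $W_{\lambda r}=W_{\lambda r}(\mathbb C^n)$, which contains $W_{\lambda r}(V)$, and let $\nu_{\lambda r}$ be its dimension. The $i$th largest Jordan block at $\lambda$, for $A'$ and thus for $A$, has size $|\{r:\nu_{\lambda r}\ge i\}|$. Therefore
$$\sum_{i\le j}h_i=\sum_{\lambda,r}(\operatorname{Re}\lambda)\min\{\nu_{\lambda r},j\},\qquad 
\sum_{i>j}h_i=\sum_{\lambda,r}(\operatorname{Re}\lambda)\max\{\nu_{\lambda r}-j,0\}. \tag{5}$$
We compare (4) and (5) term by term.

(a) The $j$ vectors and $(A'-\lambda I)V$ together span an invariant subspace of $V$, which must be all of $V$. So the kernel of $A'-\lambda I$ on $V$ has dimension at most $j$, and $\dim W_{\lambda r}(V)\le\min\{\nu_{\lambda r},j\}$.

(b) Let $R_J$ consist of the columns of $R_0$ indexed by a set $J$ of size $j$. By the eigenvector test, $B'$ is injective on $W_{\lambda r}$. Thus the restriction of $R_J'B'$ to $W_{\lambda r}$ has rank $\min\{\nu_{\lambda r},j\}$ when the columns of $R_J$ are suitable coordinate vectors. A minor that does not vanish identically is nonzero almost everywhere. Hence almost every $R_0$ attains this rank for all of the finitely many triples $(\lambda,r,J)$, and also has rank $m$. For such an $R_0$, if $R_J'B'V=0$, then
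$$\dim W_{\lambda r}(V)\le\dim(W_{\lambda r}\cap\ker R_J'B')=\max\{\nu_{\lambda r}-j,0\}.\qquad\blacksquare$$

### C. Lyapunov test

Given a design, write $G=BR$ with columns $g_i$, and $K=TF$ with rows $k_i'$. If $RT=I$, then $A_c:=A+GK$ equals $A+BF$.

**Lemma 2.** *The plant is stabilizable over the AWGN subchannels if and only if there are a design with $RT=I$ and a matrix $X>0$ such that*
$$A_cX+XA_c'+GG'<0,\qquad k_i'Xk_i<2\mathfrak C_i\quad(i=1,\dots,l). \tag{6}$$

*Proof.* Replacing $(T,R)$ by $(N^{-1/2}T,RN^{1/2})$ reduces the problem to $N=I$ and $P_i=2\mathfrak C_i$. If $A_c$ is Hurwitz, the steady-state covariance $X_0\ge0$ solves $A_cX_0+X_0A_c'+GG'=0$, and $\mathbf E[q_i^2]=k_i'X_0k_i$.

By Lyapunov's theorem, (6) implies that $A_c$ is Hurwitz and $X_0\le X$, so the power limits hold. Conversely, given a design that stabilizes within the power limits, let $X_1>0$ solve $A_cX_1+X_1A_c'=-I$. Then $X=X_0+\epsilon X_1$ satisfies (6) for small $\epsilon>0$. $\blacksquare$

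## IV. Networked Stabilizability: AWGN Subchannels

We can now prove the main result of [1], which is Theorem 1 there.

**Theorem 1.** *Let $[A|B]$ be stabilizable, and let $l\ge m$ AWGN subchannels have positive capacities $\mathfrak C_1,\dots,\mathfrak C_l$. Then (2) is necessary and sufficient for stabilizability over these subchannels.*

*Proof.* **Necessity.** Suppose (6) holds, and choose state coordinates in which $X=I$. Completing the square turns its first inequality into $A+A'+(G+K')(G+K')'<K'K$. Thus
$$A+A'\le\sum_i k_ik_i',\qquad |k_i|^2<2\mathfrak C_i. \tag{7}$$

Fix $J\subsetneq\{1,\dots,l\}$, and let $V$ be the smallest $A'$-invariant subspace containing the $k_i$ with $i\in J$. Then $V^\perp$ is $A$-invariant. The eigenvalues of $A$ are those of $A|_{V^\perp}$ together with those of $A'|_V$, so Lemma 1(a) gives $H(A|_{V^\perp})\ge\sum_{i>|J|}h_i$.

Let $\Pi$ be the orthogonal projector onto the spectral subspace of $A|_{V^\perp}$ for the open right half plane. Then $\Pi k_i=0$ for $i\in J$, and (7) gives
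$$\sum_{i>|J|}h_i\le H(A|_{V^\perp})=\operatorname{tr}(\Pi A)\le\frac12\sum_{i\notin J}|\Pi k_i|^2<\sum_{i\notin J}\mathfrak C_i.$$
This is (3).

**Sufficiency.** Assume (3). Fix $R_0$ as in Lemma 1(b), and let $b_1,\dots,b_l$ be the columns of $BR_0$. We claim that some symmetric $X$ and some $w_1,\dots,w_l\ge0$ satisfy
$$\sum_i w_ib_ib_i'-AX-XA'>0,\qquad 2\mathfrak C_iX-w_ib_ib_i'>0\quad(i=1,\dots,l). \tag{8}$$

Suppose not. As $(X,w)$ varies, the $(l+1)$-tuple of left-hand sides ranges over a convex cone that misses the open cone of positive definite tuples. A separating hyperplane gives matrices $Y,Z_1,\dots,Z_l\ge0$, not all zero, such that
$$\sum_i w_i\,b_i'(Y-Z_i)b_i+\operatorname{tr}\Big[X\Big(2\sum_i\mathfrak C_iZ_i-A'Y-YA\Big)\Big]\le0$$
for all symmetric $X$ and all $w\ge0$. That is,
$$A'Y+YA=2\sum_i\mathfrak C_iZ_i,\qquad b_i'Yb_i\le b_i'Z_ib_i. \tag{9}$$
In particular $Y\ne0$, since otherwise every $Z_i$ would vanish too.

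A change of coordinates $(A,B,Y,Z_i)\mapsto(S^{-1}AS,S^{-1}B,S'YS,S'Z_iS)$ preserves (9) and the property of $R_0$. We may therefore assume that $Y$ is the orthogonal projector onto a subspace $V\neq\{0\}$. If $Yx=0$, then (9) gives $\sum_i\mathfrak C_i\,x'Z_ix=0$. Hence $Z_ix=0$ for all $i$, and (9) then gives $YAx=0$. It follows that $Z_i=YZ_iY$ and that $V$ is $A'$-invariant.

Let $J=\{i:Yb_i=0\}$. Since
$$|Yb_i|^2\le b_i'Z_ib_i\le(\operatorname{tr}Z_i)\,|Yb_i|^2,$$
we have $\operatorname{tr}Z_i\ge1$ for $i\notin J$. Taking the trace in (9) yields
$$\operatorname{tr}(A'|_V)=\sum_i\mathfrak C_i\operatorname{tr}Z_i\ge\sum_{i\notin J}\mathfrak C_i. \tag{10}$$
If $|J|<l$, Lemma 1(b) gives $\operatorname{tr}(A'|_V)\le H(A'|_V)\le\sum_{i>|J|}h_i$, so (10) contradicts (3). If $|J|=l$, then $B'V=0$ because $R_0$ has rank $m$. The eigenvector test then makes $A'|_V$ Hurwitz, and its negative trace contradicts (10). This proves the claim.

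The inequalities (8) force $X>0$. Since they are strict, we may take every $w_i>0$. Set
$$R=R_0\operatorname{diag}\{\sqrt{w_i}\},\qquad T=R'(RR')^{-1},\qquad F=-RR'B'X^{-1}. \tag{11}$$
Then $RT=I$, $g_i=\sqrt{w_i}\,b_i$, and $K=-G'X^{-1}$. By (8),
$$A_cX+XA_c'+GG'=AX+XA'-GG'<0.$$
Also $k_i'Xk_i=g_i'X^{-1}g_i$ is the largest eigenvalue of $X^{-1/2}g_ig_i'X^{-1/2}$, which is less than $2\mathfrak C_i$ by (8). Thus (6) holds, and Lemma 2 finishes the proof. $\blacksquare$

The matrix $R_0$ was chosen without reference to the capacities, which gives the following.

**Corollary 1.** *Let $[A|B]$ be stabilizable and $l\ge m$. For almost every $R_0\in\mathbb R^{m\times l}$, every set of AWGN subchannels satisfying (2) admits a stabilizing design, within the power limits, whose decoder is $R_0$ times a positive diagonal matrix.*

**Remark 1.** The discussion in [1] also mentions $l<m$, where the constraint $RT=I$ must be dropped and the closed-loop matrix is $A+GK$. The eigenvector test then requires $l$ to be at least the number of non-Hurwitz blocks $A_i$. For such $l$, condition (2) is still necessary and sufficient. The necessity proof is unchanged. For sufficiency, the rank argument of Lemma 1(b), with $r=1$ and $\operatorname{Re}\lambda\ge0$, shows that $[A|BR_0]$ is stabilizable for almost every $R_0$. This settles the case $|J|=l$, and in (11) one takes $T=R'$ and $F=-B'X^{-1}$.

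## V. Networked Stabilizability: Fading Subchannels

The fading problem is decided by the same test (6), so Theorem 2 of [1] follows at once.

**Theorem 2.** *Let $[A|B]$ be stabilizable, and let $l\ge m$ fading subchannels have positive capacities $\mathfrak C_1,\dots,\mathfrak C_l$. Then (2) is necessary and sufficient for mean-square stabilizability over these subchannels.*

*Proof.* Rename $RM$ as $R$. The constraint becomes $RT=I$, and (1) becomes
$$\mathcal L(X)=A_cX+XA_c'+\sum_i\frac{k_i'Xk_i}{2\mathfrak C_i}\,g_ig_i'.$$

Mean-square stability holds exactly when $\mathcal L(X)<0$ for some $X>0$. We recall the standard argument. The map $e^{t\mathcal L}$ propagates second moments, so it preserves the semidefinite order. If it tends to zero, take $X=\int_0^\infty e^{t\mathcal L}(I)\,dt>0$, for which $\mathcal L(X)=-I$. Conversely, $\mathcal L(X)\le-\epsilon X$ gives $e^{t\mathcal L}(X)\le e^{-\epsilon t}X$, and every initial second moment is bounded by a multiple of $X$.

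Now (6) clearly implies $\mathcal L(X)<0$. Conversely, suppose $\mathcal L(X)<0$ with $X>0$. Choose $w_i>k_i'Xk_i/(2\mathfrak C_i)$ close enough to these bounds that
$$A_cX+XA_c'+\sum_iw_ig_ig_i'<0.$$
With $D=\operatorname{diag}\{\sqrt{w_i}\}$, the design $(F,D^{-1}T,RD)$ satisfies (6). So mean-square stabilizability is equivalent to the solvability of (6), which by Lemma 2 and Theorem 1 is equivalent to (2). $\blacksquare$

## VI. Example

We apply the construction to the AWGN example of [1], in which
$$A=\operatorname{diag}\{4,2,1,1\},\qquad B=\begin{bmatrix}1&1&1&0\\1&1&1&1\end{bmatrix}',$$
$N=I$, and $(P_1,P_2,P_3)=(9.1,\,3.1,\,4.1)$. Here $(h_1,h_2,h_3)=(7,1,0)$ and (3) holds. Take
$$R_0=\begin{bmatrix}1&0&2\\0&1&-1\end{bmatrix},\qquad w=(9,2,3).$$
The solution of $A\bar X+\bar XA'=\sum_iw_ib_ib_i'$ is
$$\bar X=\begin{bmatrix}7/4&7/3&14/5&-1/5\\7/3&7/2&14/3&-1/3\\14/5&14/3&7&-1/2\\-1/5&-1/3&-1/2&5/2\end{bmatrix}>0.$$
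The three numbers $w_ib_i'\bar X^{-1}b_i$ are
$$9+\tfrac{3}{161}<9.1,\qquad 2+\tfrac{150}{161}<3.1,\qquad 3+\tfrac{169}{161}<4.1.$$
Since $A+A'>0$, the matrix $X=\bar X-\epsilon I$ satisfies (8) for small $\epsilon>0$. Formula (11) then gives a stabilizing design within the power limits.

## VII. Conclusion

Both directions of the theorem of Chen, Wang, and Qiu come from comparing the trace of the dynamics on an invariant subspace with the capacity of the subchannels that act on it. A working design forces the capacity to be the larger of the two. If (8) has no solution, separation produces a subspace on which this comparison fails. For a generic decoder, counting Jordan blocks shows that the majorization condition excludes every such subspace. For both channel models, the co-design thus reduces to the linear matrix inequality (8) and the formula (11), followed by undoing the normalization of the subchannels.
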